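\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\eps}{\varepsilon}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\anc}{\mathrm{anc}}
\newcommand{\gap}{\mathrm{gap}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\Ask}{\mathrm{Ask}}
\newcommand{\Reg}{\mathrm{Regret}(K)}

\begin{document}

\title{Minimax-Optimal Reinforcement Learning with Central and Interactive Shuffle Differential Privacy}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Reinforcement learning (RL) systems learn from trajectories that belong to their users, and differential privacy (DP) is the standard way to protect them. The regret that this protection must cost has been unknown even for tabular problems. With $X$ states, $A$ actions and horizon $H$, the known privacy costs are $X^2AH^3/\eps$ with a trusted server and $X^3AH^6/\eps$ with a shuffler. We show that under approximate DP the minimax regret over $K$ episodes is
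$\min\{HK,\sqrt{XAH^3K}+XAH^2/\eps\}$
up to logarithmic factors, for every $K$. This holds in the central model, where the deployed policies are private, and in the fully interactive shuffle model, where no server is trusted. The upper bound is attained in polynomial time by Shuffle Differentially Private Value Tracking (SDP-VT). It also holds under joint DP, where it is optimal for a bounded number of actions. SDP-VT estimates dyadic increments of the value function instead of a transition model. As a result, a whole trajectory can be reused throughout learning at the privacy cost of a polylogarithmic number of scalars.
\end{abstract}

\begin{IEEEkeywords}
Reinforcement learning, differential privacy, shuffle model, minimax regret, adaptive data analysis
\end{IEEEkeywords}

\section{Introduction}
\IEEEPARstart{O}{nline} reinforcement learning (RL) is a natural way to run a service for a stream of users. An agent sends a policy to each user, the user follows it for $H$ steps, and the resulting trajectory improves later policies. The policies therefore carry information about earlier users, who may not trust each other or the agent.

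Differential privacy (DP) limits this leakage at a price in regret. Consider $K$ episodes of a problem with $X$ states and $A$ actions, and a privacy budget $\eps$. Vietri et al.~\cite{vietri} obtained an additive privacy cost of $\widetilde O(X^2AH^3/\eps)$ under joint DP (JDP). Later work~\cite{chowdhury,qiao} reduced the non-private term to the optimal $\sqrt{XAH^3K}$ but left the privacy cost unchanged. Bai et al.~\cite{bai} replaced the trusted server by a shuffler, with privacy cost $\widetilde O(X^3AH^6/\eps)$. They asked whether the lower bound $XAH/\eps$ stated in~\cite{vietri} is tight under shuffle DP (SDP). Behind all of these works is one question: \textit{What is the optimal trade-off between privacy and regret in episodic RL, and can it be reached without a trusted server?}

The algorithms above release noisy transition counts, which is wasteful in two ways. The noise of $X$ counts enters each Bellman backup, and each user's budget is divided among $H$ steps. Releasing only backups of the value function avoids the first loss. For a single value function, the law of total variance suggests that the second loss can be avoided too. An exploring agent, however, changes its value function many times, and each change asks new questions of the same trajectories.

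We resolve this difficulty with \emph{Shuffle Differentially Private Value Tracking} (SDP-VT). Our contributions are as follows.
\begin{itemize}
\item Algorithm Design: SDP-VT tracks dyadic increments of a monotone value function. It measures an increment precisely only where its spread is small, and it uses nothing but noisy sums.
\item Theoretical Guarantees: Its regret is $\widetilde O(\sqrt{XAH^3K}+XAH^2/\eps)$, with no burn-in term.\footnote{$\widetilde O$ and $\widetilde\Theta$ hide powers of $\log(2K/(\beta\delta))$, where $\beta$ is the additive privacy parameter and $\delta$ is the failure probability.} The proof includes a generalization bound for adaptive queries to overlapping trajectories.
\item Matching Lower Bound: Every centrally private or shuffle-private algorithm has regret of this order, up to the trivial cap $HK$. In particular, $XAH/\eps$ is not the tight privacy cost under SDP.
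\end{itemize}

Table~\ref{tab} compares the results. Our upper bound needs $\beta>0$. Its shuffle implementation contacts users again after their episodes, which the protocol of~\cite{bai} does not. Our lower bound covers both kinds of protocol.

\begin{table}[h]
\centering
\caption{Results Comparison (all rates are capped at $HK$)}
\label{tab}
\renewcommand{\arraystretch}{1.5}
\begin{tabular}{|c|c|c|}
\hline
Algorithm & Privacy model & Regret\\ \hline
DP-UCBVI~\cite{qiao} & $\eps$-JDP & $\widetilde O(\sqrt{XAH^3K}+X^2AH^3/\eps)$\\ \hline
SDP-PE~\cite{bai} & batched $(\eps,\beta)$-SDP & $\widetilde O(\sqrt{XAH^3K}+X^3AH^6/\eps)$\\ \hline
SDP-VT (ours) & interactive $(\eps,\beta)$-SDP, central DP, JDP & $\widetilde O(\sqrt{XAH^3K}+XAH^2/\eps)$\\ \hline
Lower bound (ours) & batched or interactive SDP, central DP & $\Omega(\sqrt{XAH^3K}+XAH^2/\eps)$\\ \hline
Lower bound (ours) & JDP & $\Omega(\sqrt{XAH^3K}+XH^2/\eps)$\\ \hline
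\end{tabular}
\end{table}

Section~\ref{sec:pre} states the problem and Section~\ref{sec:alg} gives the algorithm. Sections~\ref{sec:perf}, \ref{sec:priv} and~\ref{sec:low} treat regret, privacy and the lower bound. Sections~\ref{sec:disc}--\ref{sec:conc} contain the discussion, related work and conclusion. The proofs are in the appendices.

\section{Preliminaries and Problem Formulation}
\label{sec:pre}
\subsection{Episodic Reinforcement Learning}
An episodic Markov decision process (MDP) has $X$ states, $A$ actions, horizon $H$ and an initial distribution. Each triple $z=(h,x,a)$ has an unknown law $P_z$ for its \emph{outcome} $o=(r,x')$, a reward and a next state. There are $d:=XAH$ triples, and $P_zf$ denotes the mean of $f(o)$. Rewards lie in $\{0,1\}$. A user with rewards in $[0,1]$ can round them at random without changing any value.

Let $V_1^\pi$ be the value of a policy $\pi$ and $V_1^\star$ the optimal value. In episode $k$, a new user starts at $x_1^k$ and follows the agent's policy $\pi_k$. The regret is
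\[
\Reg:=\sum_{k=1}^K\big[V_1^\star(x_1^k)-V_1^{\pi_k}(x_1^k)\big].
\]

\subsection{Differential Privacy and Shuffle Model}
As in~\cite{vietri}, a \emph{user} specifies an initial state and a response to every sequence of actions. It also holds any coins needed to execute a randomized policy. A policy and a user thus determine a trajectory, and an algorithm can depend on a user only through that trajectory. An MDP generates i.i.d.\ users $u_1,\dots,u_K$, but privacy must hold for arbitrary ones.

\begin{definition}[Differential privacy]
A random output $\mathcal O$ is $(\eps,\beta)$-DP if $\PP_u[\mathcal O\in E]\le e^\eps\PP_{u'}[\mathcal O\in E]+\beta$ for every event $E$ and all user sequences $u,u'$ that differ in one user. An algorithm satisfies \emph{central DP} if $(\pi_1,\dots,\pi_K)$ is DP. It satisfies \emph{JDP} if the inequality holds for the actions of all users other than the changed one.
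\end{definition}

\begin{definition}[Shuffle differential privacy~\cite{cheu,cheu22}]
In each round of a shuffle protocol, the agent broadcasts a request, users send messages, and the agent receives all the messages in uniformly random order. The protocol is $(\eps,\beta)$-SDP if the agent's entire view is $(\eps,\beta)$-DP. It is \emph{batched} if each user speaks in only one round. It is \emph{(fully) interactive} if users may keep their trajectories and speak again later.
\end{definition}

By post-processing, either form of SDP implies central DP, and central DP implies JDP~\cite{hsu}.

\subsection{Problem Formulation: Minimax Private RL}
We seek the smallest worst-case expected regret of a private algorithm, for $\eps\in(0,1]$ and $\beta\in(0,1)$. If $K<d/\eps$, any fixed policy has regret at most $HK\le XAH^2/\eps$. For the upper bound we therefore assume $K\ge d/\eps$. Fix $\delta\in(0,1)$ and put
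\[
\kappa:=\lceil\log_2K\rceil+2,\qquad \iota:=\big\lceil c_0\ln^2(2K/(\beta\delta))\big\rceil ,
\]
where $c_0$ is a sufficiently large absolute constant. Constants in $O(\cdot)$ and $\Omega(\cdot)$ are absolute and do not depend on $c_0$. We call a quantity \emph{negligible} if it is at most $e^{-\Omega(\iota)}$. It remains so after multiplication by $(K\iota)^{O(1)}$ or by $(2K)^\kappa$, and it is smaller than $\beta$ and $\delta$.

\section{Algorithm Design}
\label{sec:alg}
SDP-VT (Algorithm~\ref{alg:main}) works with the loss $\ell(o):=(1-r)/H$. After planning pass $t$ it holds lower bounds $L^t(z)$ on the optimal loss-to-go, which never decrease with $t$. It sets $U_h^t(x):=\min_aL^t(h,x,a)$ and $U^t_{H+1}:=0$, and it acts greedily. The design rests on three ideas.

\emph{1) Dyadic increments.} Let $p(t)$ be the integer $t$ with its lowest nonzero binary digit cleared. Put
\[
I_t:=(p(t),t],\qquad \anc(t):=\{t,p(t),p(p(t)),\dots\}\setminus\{0\}.
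\]
We use the standard properties of these intervals, familiar from private counting~\cite{dwork10,chan}. For $t\le K$, the at most $\kappa$ intervals $I_s$ with $s\in\anc(t)$ partition $(0,t]$. Any two intervals are nested or disjoint, $s\in I_v$ implies $I_s\subseteq I_v$, and each point lies in at most $\kappa$ of $I_1,\dots,I_K$.

For an outcome $o=(r,x')$ at step $h$, define $Y_0:=0$ and
\[
Y_t(o):=\ell(o)+U^t_{h+1}(x'),\qquad D_t:=Y_t-Y_{p(t)}\ge0\qquad(t\ge1).
\]
The step $h$ will be clear from context. The backup is $P_zY_t=\sum_{s\in\anc(t)}P_zD_s$, so it suffices to estimate the means of the increments.

\emph{2) Precision matched to spread.} The \emph{spread} of a function $D\ge0$ at $z$ is
\[
\Phi_z(D):=P_z\big(\sqrt D-\sqrt{P_zD}\big)^2 .
\]
A user who supplies $m$ transitions is asked only about increments of spread $O(1/m)$. We will show that all of these questions together have mean squared sensitivity $\widetilde O(1/m)$ per transition. Increments of larger spread get coarser estimates, but a trajectory meets few of them.

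\emph{3) Random gains.} Each data set is multiplied by its own random gain close to $1$, and the agent deliberately does not correct for it. This hides the exact size of the data set from the agent's decisions. The sizes at later steps depend on the outcomes at earlier steps, so they could otherwise bias the estimates. The gains are public and play no role in privacy.

\subsection{Data Collection and Private Queries in Algorithm~\ref{alg:main}}
Let $\lambda_0$ and $M$ be the smallest integer powers of two with $\lambda_0\ge\sqrt{d/K}$ and $M\ge H$. A \emph{class} is a pair $(\lambda,m)$ with $\lambda\in\{1,\frac12,\dots,\lambda_0\}$ and $m\in\{1,2,4,\dots,M\}$. There are at most $\kappa^2$ classes. A \emph{cell} is a data set indexed by $C=(z,\lambda,m)$, and we write $P_C:=P_z$. The noise level and the target size of a cell are
\[
\sigma:=\iota^5\Big(\frac1\eps+\frac1{\lambda_0}\Big),\qquad n_C:=\frac{\iota\sigma m}{\lambda}.
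\]
When user $i$ \emph{joins} $C$, it stores its outcome $o_{i,C}$ at $z$ locally, and we write $i\in C$.

The agent accesses the data only through \emph{queries}. Each user computes a real contribution, and a Privatizer returns their sum plus independent $N(0,\sigma^2)$ noise. Every user applies a \emph{budget rule}~\cite{feldman}: if a contribution would take the sum of its squared contributions above $\iota^4$, it contributes $0$ instead. Besides the count queries in Algorithm~\ref{alg:main}, there are \emph{value queries} $\Ask(C,g)$. Here user $i$ contributes $\omega_C\,g(o_{i,C})$ if $i\in C$ and $0$ otherwise, and the noisy sum is divided by $n_C$.

\begin{algorithm}[h]
\caption{Shuffle DP Value Tracking (SDP-VT)}
\label{alg:main}
\textbf{Initialization:} All cells are open and empty, $L^0=0$, $U^0=0$, $t=0$.
\begin{algorithmic}[1]
\FOR{$k=1$ to $K$}
\STATE If $k=1$ or a cell closed in episode $k-1$, increase $t$ by one and run pass $t$ (Algorithm~\ref{alg:plan}).
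\STATE User $k$ follows the current greedy policy and visits triples $z_1,\dots,z_H$.
\STATE Draw a public uniformly random class $(\lambda,m)$. User $k$ joins the first $m$ open cells among $(z_1,\lambda,m),\dots,(z_H,\lambda,m)$, or all the open ones if there are fewer.
\FOR{each open cell $C=(z,\lambda,m)$ of any class}
\STATE Count query: user $i$ contributes $\ind\{i\in C,\ i\in I_k\}/m$. Call the answer $b_{C,k}$.
\STATE If $m\sum_{s\in\anc(k)}b_{C,s}\ge n_C$, close $C$, draw $\zeta_C\sim N(0,1)$ and set the gain $\omega_C=\exp(\lambda\zeta_C/\iota)$.
\ENDFOR
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{definition}[Accuracy]
\label{def:acc}
A value query to $C=(z,\lambda,m)$ is \emph{accurate} if
\[
|\Ask(C,g)-P_zg|\le\frac{\lambda}{40}|P_zg|+\frac{\lambda}{8m}.
\]
A run is accurate if all its value queries are accurate and every cell $C$ has at most $2n_C$ members.
\end{definition}

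\subsection{Planning in Algorithm~\ref{alg:plan}}
For each $z$ and $\lambda$, a pass moves through cells of growing size. The estimate from one cell centers the queries to the next. The pass stops when it meets an open cell or detects a large spread. All estimates are stored, so no increment is queried twice on the same cell.

\begin{algorithm}[h]
\caption{Planning Pass $t$}
\label{alg:plan}
\begin{algorithmic}[1]
\STATE $L^t\leftarrow L^{t-1}$.
\FOR{$h=H$ down to $1$}
\FOR{each $z=(h,x,a)$ and each $\lambda$}
\FOR{$m=1,2,4,\dots,M$}
\STATE Let $C=(z,\lambda,m)$. If $C$ is open, leave the loop over $m$.
\FOR{each $s\in\anc(t)$ not yet queried on $C$, in increasing order}
\STATE $\theta\leftarrow\hat\mu_{(z,\lambda,m/2),s}$, or $\theta\leftarrow0$ if $m=1$.
\STATE $\hat\mu_{C,s}\leftarrow\max\{0,\ \theta+\Ask(C,D_s-\theta)-\lambda/(2m)\}$.
\STATE $\hat\psi_{C,s}\leftarrow\Ask\big(C,(\sqrt{D_s}-\sqrt\theta)^2\big)$.
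\ENDFOR
\STATE $L^t(z)\leftarrow\max\{L^t(z),\ \sum_{s\in\anc(t)}\hat\mu_{C,s}\}$.
\STATE Spread test: if $\hat\psi_{C,s}>8/m$ for some $s\in\anc(t)$, leave the loop over $m$.
\ENDFOR
\ENDFOR
\STATE $U_h^t(x)\leftarrow\min_aL^t(h,x,a)$ for all $x$. The greedy policy takes a minimizing action.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\section{Performance Guarantee}
\label{sec:perf}
\begin{theorem}[Performance guarantee of SDP-VT]
\label{thm:upper}
Except with negligible probability, and in particular with probability at least $1-\delta$,
\[
\Reg\le O(\iota^{11})\Big(\sqrt{XAH^3K}+\frac{XAH^2}{\eps}\Big).
\]
The algorithm runs in polynomial time, makes at most $3Kd\kappa^2$ queries, and switches policy at most $d\kappa^2$ times.
\end{theorem}

The last sentence holds because there are at most $d\kappa^2$ cells and $K$ passes. The regret bound, proved in Appendix~\ref{app:regret}, has three ingredients.

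\subsection{``Tracking Error'': Spread along a Trajectory}
For $z=(h,x,a)$ let $\gap_t(z):=P_zY_t-U_h^t(x)$. The regret of a greedy episode is at most $H$ times its expected sum of gaps. Where the spread test ends a pass, the gap is $\widetilde O(\lambda)$ times the spread of some increment. These spreads obey an analogue of the law of total variance.

\begin{lemma}[Total spread]
\label{lem:spread}
Suppose $L^s(z)\le P_zY_s$ for all $z$ and all $s\le t$. Then for each $1\le s\le t$, under every Markov policy and from every starting step and state,
\[
\EE\sum_h\gap_s(z_h)\le1,\qquad \EE\sum_h\Phi_{z_h}(D_s)\le9\kappa .
\]
\end{lemma}

\subsection{``Query Cost'': Variance across Passes}
A cell may be queried in a great many passes. Monotonicity bounds the sum of all the variances by the largest single spread, up to logarithms.

\begin{lemma}[Dyadic variance]
\label{lem:dyadic}
Let $0=Y_0\le Y_1\le\dots\le Y_t\le1$ with $t\le K$. Let $\mathcal S\subseteq\{1,\dots,t\}$ contain $\anc(s)$ whenever it contains $s$. If $\Phi_z(D_s)\le\phi$ for all $s\in\mathcal S$, then $\sum_{s\in\mathcal S}\Var_{P_z}(D_s)\le56\kappa^4\phi$.
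\end{lemma}

Let $G_C(o)$ be the vector that lists $g(o)$ for all value queries $\Ask(C,g)$. All norms are Euclidean.

\begin{lemma}[Tracking]
\label{lem:track}
As long as all value queries so far are accurate, the following hold for every cell $C=(z,\lambda,m)$.
\begin{enumerate}
\item[(a)] $0\le P_zD_s-\hat\mu_{C,s}\le\lambda/m$ for every computed estimate, and $L^t(z)\le P_zY_t$.
\item[(b)] If $\hat\psi_{C,s}\le8/m$, then $\Phi_z(D_s)\le22/m$. If $\hat\psi_{C,s}>8/m$, then $\Phi_z(D_s)\ge1/m$.
\item[(c)] The queries so far, together with the next one, satisfy
\begin{equation}
\label{eq:G}
\max_o\|G_C(o)\|\le\iota,\qquad P_C\|G_C\|^2\le\iota^2/m .
\end{equation}
\end{enumerate}
\end{lemma}

A user joins at most $m$ cells, so \eqref{eq:G} explains why a polylogarithmic budget suffices.

\subsection{``Data Reuse'': Accuracy of Adaptive Queries}
The queries to a cell depend on its own members, including their data at later steps. We need errors of order $\lambda/m$ for functions of standard deviation about $m^{-1/2}$. This is finer than what the privacy level alone gives when $m$ is large. We obtain it by showing that, thanks to the gains, the answers reveal only $\widetilde O(1/(m\sigma^2))$ about each of a user's $m$ outcomes.

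\begin{lemma}[Accuracy]
\label{lem:acc}
The run is accurate except with negligible probability.
\end{lemma}

\section{Privacy Guarantee}
\label{sec:priv}
A trusted server can store the trajectories and act as the Privatizer, without contacting any user again. A shuffler can replace this server as follows.

Suppose $k$ users have arrived. Each of them adds $N(0,\sigma^2/k)$ to its contribution, even if that contribution is zero. It rounds the result to a multiple of $2^{-\iota}$ and encodes it modulo $q=2^{2\iota}$. It then sends $O(\iota)$ uniformly random additive shares of this value to the shuffler~\cite{ikos}. The agent adds all shares, decodes the sum into $[-2^{\iota-1},2^{\iota-1})$, and adds uniform noise on $[-2^{-\iota-1},2^{-\iota-1}]$.

\begin{lemma}[Privatizer]
\label{lem:priv}
With a trusted server, the classes, gains and answers are jointly $(\eps,\beta)$-DP. The shuffle implementation is $(\eps,\beta)$-SDP, and it changes the law of the run by a negligible amount in total variation.
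\end{lemma}

\begin{corollary}[Regret under privacy]
\label{cor:upper}
SDP-VT satisfies interactive $(\eps,\beta)$-SDP, and hence central DP and JDP. With probability at least $1-\delta$, its regret is $\widetilde O(\sqrt{XAH^3K}+XAH^2/\eps)$.
\end{corollary}

\section{Lower Bound}
\label{sec:low}
\begin{theorem}[Lower bound]
\label{thm:lower}
Let $X\ge4$, $A\ge2$, $H\ge2$, $K\ge1$, $\eps\in(0,1]$ and $0\le\beta\le\eps/(2000K)$. For every centrally $(\eps,\beta)$-DP algorithm there is an MDP with
\[
\EE\,\Reg=\Omega\big(\min\{HK,\ \sqrt{XAH^3K}+XAH^2/\eps\}\big).
\]
Under $(\eps,\beta)$-JDP the same holds with $XH^2/\eps$ in place of $XAH^2/\eps$.
\end{theorem}

Taking $\delta=1/(2K)$ in Corollary~\ref{cor:upper} gives the main result.

\begin{corollary}[Minimax regret]
Under the conditions of Theorem~\ref{thm:lower} with $\beta>0$, the minimax expected regret under central DP and under interactive SDP is
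\[
\widetilde\Theta\Big(\min\Big\{HK,\ \sqrt{XAH^3K}+\frac{XAH^2}{\eps}\Big\}\Big).
\]
The same is true under JDP when $A=O(1)$.
\end{corollary}

\section{Discussion}
\label{sec:disc}
\textbf{Performance-privacy trade-off.}
The rate equals $H(\sqrt{dK}+d/\eps)$. This is the rate of a private bandit with $d$ arms and rewards in $[0,H]$, so neither unknown dynamics nor the length of a trajectory adds to the price of privacy. Privacy is free up to logarithms once $K\ge XAH/\eps^2$. The bounds of~\cite{qiao} and~\cite{bai} give this for $K\ge X^3AH^3/\eps^2$ and $K\ge X^5AH^9/\eps^2$, respectively.

\textbf{Trust and interaction.}
With enough interaction, a shuffler can simulate a trusted server by general secure computation~\cite{beimel}. The new statistical content is therefore the central rate. SDP-VT needs only secure summation, and raw trajectories stay with their users.

\textbf{Limitations.}
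We do not prove the upper bound for batched SDP or for $\beta=0$. Under JDP a factor $A$ separates our privacy terms. This gap cannot be closed by raising the lower bound alone, since hidden actions reduce the privacy cost already in bandits~\cite{luu}. Finally, the logarithmic factors are large and have not been optimized. We make no claim about practical performance.

\section{Related Work}
\label{sec:rel}
\textbf{Privacy in sequential decision-making.}
The closest upper bounds are those of~\cite{vietri,chowdhury,qiao,bai}, all based on noisy counts. Local privacy is studied in~\cite{garcelon,richard}, and general function approximation in~\cite{he}. For bandits with visible actions, lower bounds of order $A/\eps$ appear in~\cite{azize,luu}. Luu~\cite{luu} also shows that the JDP lower bound of~\cite{vietri} fails for many actions and small $\eps$, and we do not use it. Our lower bound combines the one-user-at-a-time argument for bandits~\cite{luu} with the waiting state of~\cite{domingues}.

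\textbf{Online RL and variance reduction.}
Without privacy, the optimal leading term comes from the law of total variance~\cite{azar}, and the burn-in cost was removed in~\cite{zhang}. Estimating differences of monotone value functions is the idea behind variance-reduced value iteration~\cite{sidford,jin}. Lemmas~\ref{lem:spread} and~\ref{lem:dyadic} control such differences along a trajectory and across time, respectively.

\textbf{Private estimation and adaptive data analysis.}
The budget rule is the individual filter of Feldman and Zrnic~\cite{feldman}. Centering a query at a coarser private estimate is standard; see~\cite{biswas}. Privacy implies generalization~\cite{dwork15}, and this can be proved through the posterior law of the data~\cite{jung} and made sensitive to variance~\cite{steinke}. Lemma~\ref{lem:acc} follows the posterior approach. Its new element is a bound for each transition within a trajectory.

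\section{Conclusion and Future Work}
\label{sec:conc}
Up to logarithms, approximate differential privacy costs $XAH^2/\eps$ in the regret of tabular episodic RL, with a trusted server or an interactive shuffler. It remains open whether this rate is attainable when each user speaks only once to a shuffler, or under pure DP. The optimal dependence on $A$ under JDP is also open.

\appendices
\section{Supporting Lemmas}
\begin{lemma}[Lemma F.4 in~\cite{dann}]
\label{lem:dann}
Let $B_1,\dots,B_K$ be adapted $\{0,1\}$-valued variables with conditional means $p_i$. Except with probability $e^{-\iota}$, we have $\sum_ip_i\le2\sum_iB_i+2\iota$.
\end{lemma}

\begin{lemma}[Bernstein's inequality for vector martingales~\cite{pinelis}]
\label{lem:pinelis}
Let $\Xi_1,\dots,\Xi_K$ be Euclidean vectors adapted to $(\mathcal F_i)$ with $\|\Xi_i\|\le1$, and let $v>0$. Except with probability $2e^{-\iota}$, if $\sum_i\EE[\|\Xi_i\|^2|\mathcal F_{i-1}]\le v$, then $\|\sum_i(\Xi_i-\EE[\Xi_i|\mathcal F_{i-1}])\|=O(\sqrt{v\iota}+\iota)$.
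\end{lemma}

\begin{lemma}
\label{lem:tail}
Fix a Markov policy and a function $f(z)\in[0,1]$. Suppose $\EE\sum_hf(z_h)\le v$ from every starting step and state. Then $\PP[\sum_hf(z_h)>\iota(2v+1)]\le2^{-\iota}$.
\end{lemma}
\begin{proof}
Cut the trajectory each time the sum since the last cut exceeds $2v$. Each piece contributes at most $2v+1$. By Markov's inequality, each further cut occurs with conditional probability at most $1/2$.
\end{proof}

\section{Proof of Theoretical Results}
\subsection{Proof of Lemma~\ref{lem:spread}}
The hypothesis gives $\gap_s\ge0$ and, by backward induction, $0\le U_h^s\le(H-h+1)/H$. Starting from state $x$ at step $h_0$, telescoping gives
\begin{equation}
\label{eq:tele}
\EE\sum_{h\ge h_0}\gap_s(z_h)=\EE\sum_{h\ge h_0}\ell(o_h)-U^s_{h_0}(x)\le1 .
\end{equation}

Let $f(y)=(y+1/H)\ln(y+1/H)$, which is $\kappa$-Lipschitz on $[0,1]$, and let $\mu=P_zD_s$. We have $u\ln(u/v)-u+v\ge(\sqrt u-\sqrt v)^2$ for $u,v>0$, and $0\le\sqrt{y+1/H}-\sqrt y\le H^{-1/2}$. Together these give
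\[
\Phi_z(D_s)\le2\big(P_zf(D_s)-f(\mu)\big)+2/H .
\]
Put $W=U^s-U^{p(s)}$. Then $|D_s(o)-W_{h+1}(x')|\le1/H$ and $\mu-W_h(x)=\gap_s(z)-\gap_{p(s)}(z)$, where $\gap_0=0$. Hence
\[
P_zf(D_s)-f(\mu)\le P_zf(W_{h+1})-f(W_h(x))+\kappa\big(1/H+\gap_s(z)+\gap_{p(s)}(z)\big).
\]
Along a trajectory, the first two terms telescope in expectation to at most $\kappa$. By \eqref{eq:tele} the rest sum to at most $3\kappa$. The expected total spread is thus at most $8\kappa+2\le9\kappa$. \qed

\subsection{Proof of Lemma~\ref{lem:dyadic}}
Write $\mu_s=P_zD_s$. Each point lies in at most $\kappa$ intervals, so $\sum_sD_s\le\kappa$ and $\sum_s\mu_s\le\kappa$. If $D_s\le9\mu_s$, then $(\sqrt{D_s}+\sqrt{\mu_s})^2\le16\mu_s$. Otherwise $(D_s-\mu_s)^2\le2D_s(D_s-4\mu_s)$. In both cases
\begin{equation}
\label{eq:split}
(D_s-\mu_s)^2\le16\mu_s\big(\sqrt{D_s}-\sqrt{\mu_s}\big)^2+2\int_0^1D_s\ind\{4\mu_s\le y\le D_s\}\,dy .
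\end{equation}
The means of the first terms sum to at most $16\kappa\phi$.

Fix $y\in(0,1]$. Call $s\in\mathcal S$ \emph{light} if $\mu_s\le y/4$ and \emph{heavy} otherwise. At most $4\kappa/y$ indices are heavy. Call a light $s$ \emph{maximal} if $I_s$ lies in no other light interval. We claim that at most $5\kappa^2/y$ indices are maximal.

Group the maximal indices by the shortest heavy interval that contains them, with one extra group for those in no heavy interval. Let $s<s'$ be in the same group, and let $v\in\anc(s')$ satisfy $s\in I_v$. Then $v\in\mathcal S$ and $I_s\subseteq I_v$. If $v$ were heavy, we would have $v<s'$. The shortest heavy interval containing $s$ would then lie in $I_v$ and miss $s'$, a contradiction. So $v$ is light, and $v=s$ by maximality. Each group is therefore contained in $\anc(s')$ for its largest element $s'$. This gives at most $\kappa(1+4\kappa/y)$ maximal indices and proves the claim.

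Every light interval lies in a maximal one. For maximal $v$, monotonicity and $y\ge4\mu_v$ give
\[
\sum_{s:I_s\subseteq I_v}D_s\ind\{D_s\ge y\}\le\kappa D_v\ind\{D_v\ge y\}\le4\kappa\big(\sqrt{D_v}-\sqrt{\mu_v}\big)^2 .
\]
The means of the second terms in \eqref{eq:split} thus sum to at most $8\kappa\phi\int_0^1\min\{K,5\kappa^2/y\}\,dy\le40\kappa^4\phi$. \qed

\subsection{Proof of Lemma~\ref{lem:track}}
We use induction over the queries. By (a) at later steps, $0\le Y_s\le1$ at the current step. Write $\mu_s=P_zD_s$, and let $\theta_s$ be the center used for $s$ on $C$. Then
\[
0\le\theta_s\le\mu_s\le\theta_s+2/m .
\]
This is clear for $m=1$, and otherwise it follows from (a) for the cell $(z,\lambda,m/2)$.

(a) The query $D_s-\theta_s$ has error at most $\lambda/(20m)+\lambda/(8m)\le\lambda/(2m)$, which gives the bounds on $\hat\mu_{C,s}$. Hence $\sum_{s\in\anc(t)}\hat\mu_{C,s}\le P_zY_t$. Since also $L^{t-1}(z)\le P_zY_{t-1}\le P_zY_t$, we get $L^t(z)\le P_zY_t$.

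(b) Let $\psi=P_z(\sqrt{D_s}-\sqrt{\theta_s})^2$. Since $(\sqrt{\mu_s}-\sqrt{\theta_s})^2\le2/m$, we have $\Phi_z(D_s)\le2\psi+4/m$ and $\psi\le2\Phi_z(D_s)+4/m$. By accuracy, $\hat\psi_{C,s}\le8/m$ implies $\psi\le9/m$, and $\hat\psi_{C,s}>8/m$ implies $\psi\ge7/m$.

(c) Let $\mathcal S$ be the set of indices queried on $C$, including that of the next query if it goes to $C$. It contains $\anc(s)$ with each $s$, because indices are queried in increasing order. Each $s\in\mathcal S$ has $\Phi_z(D_s)\le44/m$. This is trivial for $m=1$, and otherwise $s$ passed the spread test on $(z,\lambda,m/2)$.

Both query functions for $s$ are at most $|D_s-\theta_s|\le1$ in absolute value. Hence $\|G_C(o)\|^2\le2\sum_s(D_s(o)+\mu_s)\le4\kappa$. By Lemma~\ref{lem:dyadic},
\[
P_z\|G_C\|^2\le2\sum_{s\in\mathcal S}\big(\Var(D_s)+(\mu_s-\theta_s)^2\big)\le\frac{2(56\cdot44\kappa^4+2\kappa)}m\le\frac{\iota^2}m .\qquad\qed
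\]

\subsection{Proof of Lemma~\ref{lem:acc}}
We first study what the answers reveal about a single user. Put $\alpha:=10\iota/\sigma\le10\iota^{-4}$.

\emph{The one-user experiment.} Fix a Markov policy, a class $(\lambda,m)$ and a set of open cells of that class. A hidden trajectory $\tau$, with law $\mathsf P$, joins the first $m$ open cells that it meets. Write $C\in\tau$ for these cells and $o_C$ for the outcomes there. Whether $C\in\tau$ is decided before $o_C$ is drawn. An observer receives at most $(K\iota)^{O(1)}$ numbers
\[
y_j=\xi_j+\gamma_j(o_{C_j})\ind\{C_j\in\tau\}.
\]
The $\xi_j$ are independent standard Gaussians, and the cell $C_j$ and the function $\gamma_j$ are determined by $y_1,\dots,y_{j-1}$. Let $\Gamma_C(o)=(\gamma_j(o))_{j:C_j=C}$, and let $\Pi$ be the posterior law of $\tau$ given $y$.

\begin{lemma}
\label{lem:one}
Let $1\le R\le\sqrt m$ and $\eta:=\iota^2\alpha R/\sqrt m$. Suppose that for all $y$ and all $C$,
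\begin{equation}
\label{eq:Gamma}
\max_o\|\Gamma_C(o)\|\le\alpha,\qquad P_C\|\Gamma_C\|^2\le\frac{\alpha^2}m,\qquad\|P_C\Gamma_C\|\le\frac{\alpha R}m .
\end{equation}
Then, except with negligible probability, $S:=\sum_{C\in\tau}\|\Gamma_C(o_C)\|^2\le\iota\alpha^2$ and the following holds. For every $C$ and every vector-valued $f$ with $\|f\|\le1$ and $P_Cf=0$,
\begin{equation}
\label{eq:post}
\begin{aligned}
\big\|\Pi[\ind\{C\in\tau\}f(o_C)]\big\|&\le O(\eta)\,\Pi[C\in\tau]\sqrt{P_C\|f\|^2}+e^{-\Omega(\iota)},\\
\Pi\big[\ind\{C\in\tau\}\|f(o_C)\|^2\big]&\le O(1)\,\Pi[C\in\tau]\,P_C\|f\|^2+e^{-\Omega(\iota)}.
\end{aligned}
\end{equation}
\end{lemma}

\begin{proof}
Let $\PP$ be the joint law of $(\tau,y)$. Under a reference law $\QQ$, let the $y_j$ be independent standard Gaussians, independent of $\tau\sim\mathsf P$. Then
\[
\frac{d\PP}{d\QQ}=\prod_{C\in\tau}Z_C(o_C),\qquad Z_C(o):=\exp\sum_{j:C_j=C}\big(\gamma_j(o)y_j-\gamma_j(o)^2/2\big).
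\]

\emph{Step 1: change of measure.} Condition on $y$ and use $e^x\le1+2x$ on $[0,1]$. Since $\tau$ joins at most $m$ cells, $\EE_\QQ e^{S/\alpha^2}\le(1+2/m)^m\le e^2$. Write $d\PP/d\QQ=e^{T-S/2}$, where $T=\sum_{j:C_j\in\tau}\gamma_j(o_{C_j})y_j$. Then
\[
\EE_\QQ(d\PP/d\QQ)^2\le\tfrac12\EE_\QQ e^{4T-8S}+\tfrac12\EE_\QQ e^{6S}\le(1+e^2)/2 .
\]
By Cauchy--Schwarz, events that are negligible under $\QQ$ are negligible under $\PP$. In particular this applies to $\{S>\iota\alpha^2\}$. Steps 2 and 3 work under $\QQ$.

\emph{Step 2: a single cell.} Fix $C$, $o$ and $\vartheta>0$. By the exponential martingale inequality, except with probability $2e^{-\iota}$, all partial sums of $\sum_{j:C_j=C}\gamma_j(o)y_j$ have absolute value at most $\vartheta\|\Gamma_C(o)\|^2/2+\iota/\vartheta$. Take a union bound over cells, outcomes and $\vartheta=2^l\sqrt\iota/\alpha$ for $0\le l\le\kappa$. Let $Z_C^*(o)$ be the largest value of $|Z_C(o)-1|$ during the experiment. Except with negligible probability,
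\begin{equation}
\label{eq:Z}
Z_C^*(o)^2=O\big(\iota\|\Gamma_C(o)\|^2+\iota\alpha^2/m\big)\le\tfrac1{100},\qquad P_C(Z_C^*)^2=O(\iota\alpha^2/m).
\end{equation}

\emph{Step 3: the normalizing constants.} Put $\bar Z_C=P_CZ_C$. If $C_j=C$ and $Z^-$ is the value of $Z_C$ before observation $j$, then $\bar Z_C$ changes by the martingale difference
\[
\Delta_j=P_C\big[Z^-(e^{\gamma_jy_j-\gamma_j^2/2}-1)\big].
\]
For $|y_j|\le\sqrt{2\iota}$, Taylor expansion gives the predictable bound
\[
|\Delta_j|\le w_j:=\sqrt{2\iota}\,\big|P_C[Z^-\gamma_j]\big|+5\iota P_C[Z^-\gamma_j^2].
\]
For all $y_j$ it gives $|\Delta_j|=O(e^{|y_j|}w_j)$. Truncating at $|y_j|\le\sqrt{2\iota}$ therefore alters the process with negligible probability, and shifts each conditional mean by only $O(e^{-\iota/2}w_j)$.

We have $(P_C[Z^-\gamma_j])^2\le2(P_C\gamma_j)^2+2P_C(Z_C^*)^2\,P_C\gamma_j^2$. On the event \eqref{eq:Z}, the conditions \eqref{eq:Gamma} then give
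\[
\sum_{j:C_j=C}w_j^2=O\Big(\frac{\iota\alpha^2R^2+\iota^2\alpha^4}{m^2}\Big)=O\Big(\frac{\iota\alpha^2R^2}{m^2}\Big).
\]
Condition on $\tau$, which is independent of $y$. Apply Azuma's inequality, stopped before the sum of the $w_j^2$ exceeds its bound, to each cell and to the sum over $C\in\tau$. Except with negligible probability,
\[
|\bar Z_C-1|=O(\iota\alpha R/m)\ \text{ for all }C,\qquad\Big|\sum_{C\in\tau}(\bar Z_C-1)\Big|=O(\iota\alpha R/\sqrt m).
\]
Since $\ln(1+x)=x+O(x^2)$, this implies $|\sum_{C\in\tau}\ln\bar Z_C|\le\eta$. Given $y$, let $\mathcal B$ be the set of trajectories that violate this last inequality.

\emph{Step 4: the posterior.} Define
\[
\widetilde{\mathsf P}(\tau):=\mathsf P(\tau)\prod_{C\in\tau}Z_C(o_C)/\bar Z_C .
\]
This is the law of a trajectory whose outcome in each joined cell has density $Z_C/\bar Z_C$ with respect to $P_C$. By Bayes' rule, $\Pi(\tau)\propto\widetilde{\mathsf P}(\tau)\prod_{C\in\tau}\bar Z_C$.

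The event $\{\tau\in\mathcal B\}$ is negligible under both $\QQ$ and $\PP$. By Markov's inequality and Step 1, $\mathsf P(\mathcal B)$ and $\Pi(\mathcal B)$ are negligible outside a $\PP$-negligible set of $y$. By \eqref{eq:Z},
\[
P_C(Z_C/\bar Z_C-1)^2=O(\iota\alpha^2/m)\le\eta^2 .
\]
The second moment of $\widetilde{\mathsf P}/\mathsf P$ is thus at most $(1+O(\iota\alpha^2/m))^m\le2$, so $\widetilde{\mathsf P}(\mathcal B)$ is negligible too. It follows that $\Pi(\tau)=(1+O(\eta))\widetilde{\mathsf P}(\tau)$ for all $\tau\notin\mathcal B$.

Under $\widetilde{\mathsf P}$ and given $C\in\tau$, the mean of $f(o_C)$ is $P_C[(Z_C/\bar Z_C-1)f]$. Its norm is at most $\eta\sqrt{P_C\|f\|^2}$. The mean of $\|f(o_C)\|^2$ is at most $2P_C\|f\|^2$. Replacing $\widetilde{\mathsf P}$ by $\Pi$ changes the expectation of a vector $F$ with $\|F\|\le1$ by at most $O(\eta)\widetilde{\mathsf P}\|F\|$ plus a negligible term. This proves \eqref{eq:post}.
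\end{proof}

We now prove Lemma~\ref{lem:acc}, conditioning on the classes of all users. Consider an \emph{auxiliary run} with two changes. The budget rule is dropped, and any value query that would violate \eqref{eq:G} is replaced by the zero function. In this run \eqref{eq:G} always holds. All policies, closing times and query functions are determined by the earlier answers, without reference to the gains.

\emph{Noise and cell sizes.} Let $E_\infty$ be the event that all noise terms are at most $\sigma\sqrt{2\iota}$ and all $\zeta_C$ at most $\sqrt{2\iota}$ in absolute value. Its complement is negligible. On $E_\infty$, the count used to close $C$ has error at most $m\kappa\sigma\sqrt{2\iota}\le\lambda n_C/200$. Hence every cell has size $N_C\le2n_C$, and every closed cell satisfies
\begin{equation}
\label{eq:size}
|N_C/n_C-1|\le\lambda/100,\qquad|\omega_CN_C/n_C-1|\le\lambda/40 .
\end{equation}
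Fix a class $(\lambda,m)$ and write $n=n_C$ for its cells. Let $\widehat G_C$ be the average of $G_C(o_{i,C})$ over $i\in C$, at the end of the run. Let $E_R$ be the event that $E_\infty$ holds and
\[
\|\widehat G_C-P_CG_C\|\le\frac{\lambda R}{10m}\quad\text{for all closed cells of this class.}
\]
We will show that $E_1$ fails with negligible probability.

\emph{Two descriptions of a user.} Let $i$ be a user of this class, with trajectory $\tau$. Condition on all other users and on everything before episode $i$. This fixes $\pi_i$ and the cells that $i$ can join. The other users' trajectories and memberships are then determined by the answers as they arrive. We describe the rest of the run as a one-user experiment in two ways. In both, each cell has at most $\kappa$ count queries with $\gamma_j=1/(m\sigma)$, and observations that cannot involve $i$ have $\gamma_j=0$.

(I) Reveal $\zeta_C$ when $C$ closes. Subtract the other users' contributions from each noisy sum and divide by $\sigma$. A value query $g$ then has $\gamma_j=\omega_Cg/\sigma$. On $E_\infty$, \eqref{eq:G} and Jensen's inequality give \eqref{eq:Gamma} with $R=\sqrt m$.

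(II) Let $N'$ be the number of members of $C$ other than $i$, and let $\hat g'$ and $\widehat G'_C$ denote averages over them. When $C$ closes, reveal only
\[
\zeta'_C=\zeta_C+\nu\,\ind\{C\in\tau\},\qquad\nu:=(\iota/\lambda)\ln(1+1/N').
\]
This is an observation with constant $\gamma_j=\nu$. Put $\omega'=\exp(\lambda\zeta_C'/\iota)$. Whether or not $C\in\tau$, the sum of the contributions to a value query $g$ equals
\[
\omega'N'\hat g'+\ind\{C\in\tau\}\,\frac{\omega'N'}{N'+1}\big(g(o_C)-\hat g'\big).
\]
The first term is known to the observer, so now $\gamma_j=\frac{\omega'N'}{N'+1}(g-\hat g')/\sigma$. In effect, the gain has centered the query.

Let $1\le R\le\sqrt m$ and $R'\le2R$. On $E_{R'}$ we have $N'\ge n/2$, $\nu\le2/(m\sigma)$ and $\omega'N'/(N'+1)\le2$. We also have
\[
\|\widehat G_C'-P_CG_C\|\le\frac{R}{5m}+\frac{2\iota}{N'}\le\frac{2\iota R}m .
\]
Together with \eqref{eq:G}, these give $\|\Gamma_C(o)\|\le5\iota/\sigma$, $(P_C\|\Gamma_C\|^2)^{1/2}\le7\iota/(\sigma\sqrt m)$ and $\|P_C\Gamma_C\|\le5\iota R/(\sigma m)$. So \eqref{eq:Gamma} holds with parameter $R$ on $E_{R'}$.

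\emph{From users to cells.} Take either description, with its parameter $R$ and its event $E$ (that is, $E_\infty$ or $E_{R'}$). Let $\mathcal H_i$ be generated by the other users, all answers and the revealed variables $\zeta_C$ or $\zeta'_C$. Let $B_i\in\mathcal H_i$ be the event that \eqref{eq:post} fails for the posterior given $\mathcal H_i$.

Stop the experiment just before the first observation whose $\gamma_j$ is undefined or would violate \eqref{eq:Gamma}. Lemma~\ref{lem:one} applies to the stopped experiment. Stopping is determined by the observations, so the two posteriors agree when it does not occur, and it does not occur on $E$. Hence $\PP[B_i]\le\PP[E^c]+e^{-\Omega(\iota)}$.

Let $\mathcal F_i$ be generated by all the answers of the run and by $u_1,\dots,u_i$. Note that $\mathcal F_{i-1}\subseteq\mathcal H_i$. By Markov's inequality, $\sum_i\PP[B_i|\mathcal F_{i-1}]\le1$ except with probability $K\PP[E^c]+e^{-\Omega(\iota)}$.

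Fix a cell $C$ of the class. The function $f=(G_C-P_CG_C)/(2\iota)$ is $\mathcal F_0$-measurable, with $\|f\|\le1$ and $P_C\|f\|^2\le1/m$. Put $\Xi_i=\ind\{i\in C\}f(o_{i,C})$, which is $\mathcal F_i$-measurable. By Lemma~\ref{lem:dann}, $\sum_i\PP[i\in C|\mathcal F_{i-1}]=O(n)$ except with negligible probability. Averaging \eqref{eq:post} from $\mathcal H_i$ down to $\mathcal F_{i-1}$ and summing over $i$ now gives
\[
\sum_i\big\|\EE[\Xi_i|\mathcal F_{i-1}]\big\|\le O\Big(\frac{\eta n}{\sqrt m}\Big)+2,\qquad\sum_i\EE\big[\|\Xi_i\|^2\big|\mathcal F_{i-1}\big]\le O\Big(\frac nm\Big)+2 .
\]
Since $n/m\ge\iota$, Lemma~\ref{lem:pinelis} yields $\|\sum_i\Xi_i\|=O(\eta n/\sqrt m+\sqrt{\iota n/m})$ except with negligible probability. If $C$ is closed, multiply by $2\iota/N_C$ and use $\sigma\ge\iota^5/\lambda$:
\[
\|\widehat G_C-P_CG_C\|=O\Big(\frac\iota m\Big)\Big(\frac{\iota^3R}\sigma+\sqrt{\frac\lambda\sigma}\Big)=O\Big(\frac{\lambda R}{\iota m}\Big)\le\frac{\lambda R}{10m}.
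\]
A union bound over the cells shows that
\begin{equation}
\label{eq:rec}
\PP[E_R^c]\le K\,\PP[E^c]+e^{-\Omega(\iota)} .
\end{equation}

\emph{Iteration.} Apply \eqref{eq:rec} with description (I) and $R=\sqrt m$. Then apply it repeatedly with description (II), replacing $R$ by $\max\{1,R/2\}$ each time. We reach $R=1$ in at most $\kappa$ applications in all, each with the same additive term. Thus $\PP[E_1^c]\le(2K)^\kappa e^{-\Omega(\iota)}$, which is negligible.

\emph{Return to the real run.} Except with negligible probability, $E_1$ holds for all classes. By the first claim of Lemma~\ref{lem:one} in description (I), we may also assume that each user's squared contributions sum to at most $\sigma^2\iota\alpha^2=100\iota^3\le\iota^4$.

A value query returns $(\omega_CN_C/n_C)\hat g$ plus noise of size at most $\sigma\sqrt{2\iota}/n_C\le\lambda/(100m)$. Here $\hat g$ is a coordinate of $\widehat G_C$, so $|\hat g-P_Cg|\le\lambda/(10m)$. By \eqref{eq:size}, every value query is accurate. By Lemma~\ref{lem:track}(c) there can be no first query that is replaced by zero. No user exceeds its budget either. The auxiliary run therefore coincides with the real run, which is accurate. \qed

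\subsection{Proof of Theorem~\ref{thm:upper}}
\label{app:regret}
Fix an episode $k$, let $t$ be the latest pass, and suppose that all value queries so far are accurate. Let $\EE_k$ and $\PP_k$ condition on the past and on $x_1^k$. By Lemma~\ref{lem:track}(a), all gaps are nonnegative. Applying \eqref{eq:tele} to $\pi_k$ and to an optimal policy gives
\begin{equation}
\label{eq:inst}
V_1^\star(x_1^k)-V_1^{\pi_k}(x_1^k)\le H\,\EE_k\sum_h\gap_t(z_h).
\end{equation}

Say that the episode \emph{saturates} $(\lambda,m)$ if at least $m$ of the cells $(z_h,\lambda,m)$ are open. These are the same cells that were open in pass $t$. Let $\lambda_k$ be the smallest $\lambda$ such that no class $(\lambda,m)$ is saturated, and let $\lambda_k=2$ if there is none.

Suppose $\lambda_k\le1$. All cells $(z_h,\lambda_k,1)$ are then closed. Let $m_h$ be the last $m$ used to update $L^t(z_h)$ in the loop for $(z_h,\lambda_k)$. Since $\pi_k$ is greedy, Lemma~\ref{lem:track}(a) gives
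\[
\gap_t(z_h)=P_{z_h}Y_t-L^t(z_h)\le\kappa\lambda_k/m_h .
\]
The loop ended for one of three reasons.
\begin{itemize}
\item It reached $m_h=M$. Such steps contribute at most $H/M\le1$ to $\sum_h1/m_h$.
\item The cell $(z_h,\lambda_k,m)$ with $m=2m_h$ was open. For each $m$ there are fewer than $m$ such steps, so together they contribute at most $2\kappa$.
\item The spread test failed. Then $1/m_h\le\sum_{s\in\anc(t)}\Phi_{z_h}(D_s)$ by Lemma~\ref{lem:track}(b).
\end{itemize}
By Lemmas~\ref{lem:spread} and~\ref{lem:tail}, except with conditional probability $(\kappa+1)2^{-\iota}$, we have $\sum_h\Phi_{z_h}(D_s)\le19\kappa\iota$ for all $s\in\anc(t)$ and $\sum_h\gap_t(z_h)\le3\iota$. The first bound handles $\lambda_k\le1$ and the second handles $\lambda_k=2$. In both cases $\sum_h\gap_t(z_h)\le\iota^3\lambda_k$. As this sum never exceeds $H$,
\begin{equation}
\label{eq:lam}
\EE_k\sum_h\gap_t(z_h)\le\iota^3\,\EE_k\lambda_k+1/K .
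\end{equation}

If $\lambda_k>\lambda_0$, some class $(\lambda_k/2,m)$ is saturated. Therefore
\[
\lambda_k\le\lambda_0+\sum_{(\lambda,m)}2\lambda\,\ind\{\text{episode $k$ saturates }(\lambda,m)\}.
\]
A user who saturates a class and is assigned to it joins $m$ of its cells. In an accurate run those cells have at most $2d\iota\sigma m/\lambda$ members in total, so this happens at most $2d\iota\sigma/\lambda$ times. The assignment is independent of the trajectory and has probability at least $\kappa^{-2}$. By Lemmas~\ref{lem:acc} and~\ref{lem:dann}, except with negligible probability, the run is accurate and every class satisfies
\[
\sum_k\PP_k[\text{episode $k$ saturates }(\lambda,m)]\le\kappa^2(4d\iota\sigma/\lambda+2\iota).
\]
Hence $\sum_k\EE_k\lambda_k\le K\lambda_0+12\kappa^4\iota d\sigma\le K\lambda_0+\iota^3d\sigma$. Finally, $K\lambda_0\le2\sqrt{dK}$ and $d\sigma\le\iota^5(d/\eps+\sqrt{dK})$. With \eqref{eq:inst} and \eqref{eq:lam}, this gives $\Reg=O(\iota^{11})H(\sqrt{dK}+d/\eps)$. \qed

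\subsection{Proof of Lemma~\ref{lem:priv}}
\textbf{Trusted server.} Fix two user sequences that differ in user $i$, and condition on the classes and gains. Given the earlier answers, every other user makes the same contribution under both sequences. Let $\Delta_j$ be the difference between the two contributions of user $i$ to query $j$. It is determined by the earlier answers, and the budget rule gives $\sum_j\Delta_j^2\le4\iota^4$.

The log-likelihood ratio of the answers is $\mathcal L=\sum_j(\Delta_j\xi_j/\sigma+\Delta_j^2/(2\sigma^2))$, with standard Gaussians $\xi_j$. Thus $\EE e^{\vartheta\mathcal L}\le\exp(2\vartheta(\vartheta+1)\iota^4/\sigma^2)$ for $\vartheta>0$. Taking $\vartheta=2\iota/\eps$ gives $\PP[\mathcal L>\eps]\le e^{1-2\iota}$. The answers are therefore $(\eps,e^{1-2\iota})$-DP.

\textbf{Shuffler.} We use the following result of~\cite{ikos}; see~\cite[Lemma 2.1]{balle}. Suppose $k$ users each split an element of $\mathbb Z_q$ into $O(\log(qk)+\iota)$ uniform additive shares. Then any two inputs with the same sum give shuffled shares within total variation $2^{-\iota}$. Up to this error, the agent's view of a round can be simulated from its final answer, because rounding that answer recovers the sum.

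It remains to compare the answer with an exact Gaussian sum. Contributions are at most $\iota^2$ in absolute value, so wrap-around has negligible probability. Condition on the noise of users $2,\dots,k$, whose rounding errors total at most $k2^{-\iota}$. The rounded value of user $1$ plus the agent's uniform noise has the Gaussian density averaged over the intervals of the grid. This averaging, and a shift by at most $k2^{-\iota}$, change a Gaussian of variance $\sigma^2/k$ by $O(k^{3/2}2^{-\iota}/\sigma)$ in total variation.

Summed over all queries, these errors are negligible for every fixed user sequence. Both claims about the shuffle implementation follow. \qed

\subsection{Proof of Theorem~\ref{thm:lower}}
\textbf{Instances.} There is a waiting state, an absorbing good state, an absorbing bad state, and $X-3$ decision states. Only the good state pays, one unit per step. A \emph{context} is a decision state together with a step $h\le\lfloor H/2\rfloor$, so there are $n=\Theta(XH)$ contexts. Regardless of its actions, each user waits and then enters one uniformly random context. This is arranged through the initial distribution and the step-dependent exits from the waiting state. The action taken in the context leads to the good or the bad state, and their values differ by at least $H/2$.

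Each context has a best action, drawn independently and uniformly. Fix a context $j$ and the best actions elsewhere. Let $\PP_a$ be the law of the run when $a$ is best in $j$, and $\PP_0$ the law when all actions in $j$ are ordinary. Over the first $K_0\le K$ episodes, let $N_a$ count the uses of $a$ in $j$, and let
\[
E_a:=\Big\{\sum_{k\le K_0}\pi_k(a|j)\le K_0/2\Big\}.
\]
Then $\frac1A\sum_a\PP_0[E_a]\ge\frac{A-1}A\ge\frac12$ and $\sum_a\EE_0N_a=K_0/n$. Suppose the best action raises the chance of the good state by $\Delta$. If $\frac1A\sum_a\PP_a[E_a]=\Omega(1)$, then summing over $j$ shows that the expected regret, averaged over the instances, is $\Omega(H\Delta K_0)$.

\textbf{Statistical term.} Let ordinary actions reach the good state with probability $1/2$. Take $K_0=K$ and $\Delta=\frac18\min\{1,\sqrt{nA/K}\}$. Then $\mathrm{KL}(\PP_0\|\PP_a)\le4\Delta^2\EE_0N_a$, which averages to at most $1/16$. Pinsker's inequality gives $\frac1A\sum_a\PP_a[E_a]\ge1/4$. The regret is $\Omega(H\min\{K,\sqrt{nAK}\})$, with or without privacy.

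\textbf{Central DP.} Now let the best action always lead to the good state, and ordinary actions never. Take $K_0=\min\{K,\lfloor nA/\eps\rfloor\}$, $t=\lfloor4/\eps\rfloor$ and $E_a'=E_a\cap\{N_a\le t\}$. By Markov's inequality, $\frac1A\sum_a\PP_0[E_a']\ge1/4$.

Let $\PP_{a,l}$ be the law in which the first $l$ uses of $a$ in $j$ succeed and later uses fail. Condition on all users' contexts and coins. The event $E_a'$ and the episode of the $l$-th use are then functions of the policies. Let $u^{(k)}$ be the fixed user sequence in which $a$ succeeds in $j$ exactly for the users before $k$.

Consider the event that the $l$-th use occurs in episode $k$. On it, $\PP_{a,l-1}$ agrees with the law under $u^{(k)}$ and $\PP_{a,l}$ agrees with the law under $u^{(k+1)}$, because responses to actions not taken are never seen. These two sequences differ in one user. On the event that there are fewer than $l$ uses, the two hybrid laws agree. Summing over $k$ gives
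\[
\PP_{a,l-1}[E_a']\le e^\eps\,\PP_{a,l}[E_a']+K\beta .
\]
Since $\PP_{a,0}=\PP_0$ and $\PP_{a,t}[E'_a]=\PP_a[E'_a]$, we obtain $\PP_0[E_a']\le e^4(\PP_a[E_a']+tK\beta)$. As $tK\beta\le1/500$, it follows that $\frac1A\sum_a\PP_a[E_a]\ge1/(4e^4)-1/500\ge1/500$. The regret is $\Omega(H\min\{K,nA/\eps\})$.

\textbf{JDP.} Use the same instances. Take $k\le\min\{K,\lceil n/\eps\rceil\}$, and let $j$ be the context of user $k$. With probability at least $1/2$, at most $2/\eps$ earlier users have context $j$. Condition on such contexts and on the coins. The law of user $k$'s action $a_k$ in $j$ differs between $\PP_0$ and $\PP_a$ only through those earlier users. Changing them one at a time gives
\[
\PP_0[a_k\ne a]\le e^2\big(\PP_a[a_k\ne a]+2\beta/\eps\big).
\]
The left side averages over $a$ to at least $1/2$, so $\PP_a[a_k\ne a]$ averages to at least $1/20$. The regret is $\Omega(H\min\{K,n/\eps\})$.

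In each model, the larger of the statistical bound and the privacy bound gives the theorem. \qed

\end{document}
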